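# $\mathcal L_2$ Observers for All Performance Outputs at Once: Fourth-Root and Logarithmic Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $\mathcal L_2$ observer for a system with unknown inputs is designed for a chosen performance output $z=He$, where $e$ is the estimation error. We ask how much is lost if one observer must serve every constant matrix $H$. For any nonlinear time-varying plant with $n$ states that admits an $\mathcal L_2$ observer, we construct one whose gain is within a factor $17(n+n\log n)^{1/4}$ of the optimal gain for every $H$, up to an arbitrarily small additive term. For some globally Lipschitz time-varying plants, every causal observer loses a factor of order $n^{1/4}$. For detectable linear time-invariant plants the worst-case factor is of order $\log n$. If the observer must also be linear and time-invariant, it is $(1/\pi+o(1))\log n$.

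## 1 Introduction

An estimate of the state and unknown input of a plant often has many users, such as feedback laws, fault detectors and safety monitors. Each is sensitive to a different linear function $He$ of the estimation error.

Worst-case designs fix $H$ in advance. This is so in $\mathcal H_\infty$ filtering [2] and in recent work on incrementally quadratic systems [3]. It is also so for the $\mathcal L_2$ observers of Corless and Chakrabarty [1], which estimate the state of a nonlinear plant together with that of an exogenous input model. Under a matching condition they obtain arbitrarily small gain for every $H$. In their example, however, they favor the input estimate and accept a poorer state estimate. This raises the question of how large such a sacrifice has to be. Running one observer for each $H$ does not settle it, because the resulting estimates need not come from any common state estimate.

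The Kalman filter is mean-square optimal for all $H$ at once, and its worst-case gain for the uncorrupted measurement is bounded in [4]. Multiobjective designs based on linear matrix inequalities (LMIs) treat a given list of outputs [5]. We know of no published bound that compares one observer with the optimal observer for every output. A maximum-determinant argument in the manner of [6] gives a factor $\sqrt n$; see Remark 1.

In this paper we show that the true exponent is $1/4$ for nonlinear time-varying plants, and that the loss is logarithmic for linear time-invariant plants. Both orders are supported by lower bounds against all causal observers. We also obtain a logarithmic bound for Lipschitz plants relative to levels certified by the LMI of [1], provided the certificates leave a margin in the Lipschitz constant.

Several of our tools come from elsewhere. The nonlinear observer uses the fusion formula of covariance intersection [7], the doubling device of online load balancing [8] and the matrix entropy weights of [9]. In prediction under several loss functions [10] the outcome is revealed after each round, whereas here the true state is never revealed. The linear result rests on a linear interpolation operator in $\mathcal H_\infty$. Related operators appear in [11, 12]. Our construction was suggested by the analytic partitions of unity in Bourgain's work on the disc algebra [13], which contains a logarithmic extension bound for finite-rank operators. The lower bounds use the halving adversary of [14], Fejér's polynomials and the triangular truncation of the Hilbert matrix [15].

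## 2 Problem statement

### 2.1 Systems under consideration

As in [1], the plant and its exogenous input model are combined into
$$
\begin{aligned}
\dot\xi&=A\xi+B_ff(t,y,q)+g_\xi(t,y)+Bv,\\
q&=C_q\xi+D_{qf}f(t,y,q)+g_q(t,y)+D_qv,\\
y&=C\xi+D_ff(t,y,q)+g_y(t,y)+Dv .
\end{aligned}\tag{1}
$$
The augmented state is $\xi(t)\in\mathbb R^n$, the measurement is $y$, and $v$ is unknown. The functions $f$ and $g_*$ are known. A *trajectory* is a solution on an interval $[t_0,\infty)$ with $v\in\mathcal L_2$; its state may be unbounded. We write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the Euclidean, induced matrix, $\mathcal L_2$ and $\mathcal H_\infty$ norms.

The observers of [1] are copies of (1) with $v=0$ and with terms $L_1(\hat y-y)$ and $L_2(\hat y-y)$ added to the first two equations. We call them *two-gain observers*. We keep their performance requirements but allow any structure.

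**Definition 1.** Consider a Borel map that produces $\hat\xi(t)$ from $t_0$, an initial guess $\hat\xi_0$ and $y|_{[t_0,t]}$. Put $e=\hat\xi-\xi$ and $e_0=\hat\xi_0-\xi(t_0)$. The map is an *$\mathcal L_2$ observer* if there are $c,\alpha>0$ such that, along every trajectory,
$$
|e(t)|\le c\exp(-\alpha(t-t_0))|e_0|+c\|v\|_2,\qquad \|e\|_2\le c|e_0|+c\|v\|_2 .\tag{2}
$$
It has *level $\gamma$ for $H$* if there is a $\beta$ such that $\|He\|_2\le\gamma\|v\|_2+\beta|e_0|$ along every trajectory.

We assume throughout that (1) admits an $\mathcal L_2$ observer.

### 2.2 Problem statement

Let $\gamma^*(H)$ be the infimum of the levels for $H$ over all $\mathcal L_2$ observers.

**Definition 2.** The *loss factor* $\Gamma$ of a plant is the infimum of the numbers $c>0$ with the following property. For every $\varepsilon>0$, a single $\mathcal L_2$ observer has level
$$
c\,\gamma^*(H)+\varepsilon\|H\|\quad\text{for every matrix }H\text{ with }n\text{ columns}.\tag{3}
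$$

The term $\varepsilon\|H\|$ is present because $\gamma^*(H)$ need not be attained. Our problem is to bound $\Gamma$ in terms of $n$. It suffices to treat finite families of outputs.

**Lemma 1.** *Suppose that, whenever $\gamma^*(H_k)<1$ for $k=1,\dots,K$ and $\sum_kH_k^\top H_k\succ0$, some observer in a given class has level $c$ for every $H_k$. Then, for every $\varepsilon>0$, some observer in that class achieves (3).*

*Proof.* Levels depend only on $H^\top H$, so we may take $H$ square. Given observers $\hat\xi_1,\hat\xi_2$ and $H=H_1+H_2$, the observer $\hat\xi_1+H^\dagger H_2(\hat\xi_2-\hat\xi_1)$ satisfies $He=HH^\dagger(H_1e_1+H_2e_2)$, where $H^\dagger$ is the pseudoinverse. Hence $\gamma^*$ is a seminorm.

The compact set $\{H:\gamma^*(H)+(\varepsilon/c)\|H\|\le1\}$ lies in the open convex set $\{\gamma^*<1\}$. It therefore lies in the convex hull of finitely many points $H_k$ of that set. This hull contains a nonzero multiple of $I$, so the $H_k$ have no common kernel. An observer with level $c$ for each $H_k$ has level $c$ on the hull, and scaling gives (3). ∎

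## 3 Proposed observers

Let $H_1,\dots,H_K$ be as in Lemma 1, and let $m_k$ be the estimate produced by an observer with level one for $H_k$. For a probability vector $\theta$, put
$$
Q_k=H_k^\top H_k,\quad Q_\theta=\sum_k\theta_kQ_k,\quad \ell_k(t,\zeta)=|H_k(\zeta-m_k(t))|^2,\quad \ell_\theta=\sum_k\theta_k\ell_k .
$$
Let $\theta^0$ maximize $\det Q_\theta$, write $\ell_0=\ell_{\theta^0}$, and choose coordinates in which $Q_{\theta^0}=I$. The derivative of $\log\det$ at $I$ in the direction $Q_k-I$ is nonpositive, so
$$
\operatorname{tr}Q_k\le n .\tag{4}
$$
With $p=\lceil\sqrt{n+n\log n}\,\rceil$, we propose the estimate
$$
\hat\xi(t)=\arg\min_\zeta\,[\ell_\theta(t,\zeta)+p\,\ell_0(t,\zeta)]=(Q_\theta+pI)^{-1}\sum_k(\theta_k+p\theta_k^0)Q_km_k(t).\tag{5}
$$

The weights $\theta$ are switched according to the disagreement among the $m_k$. For a bounded interval $J$ and a signal $\zeta\in\mathcal L_2(J)$, define
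$$
E_J(\zeta)=\max_k\int_J\ell_k(t,\zeta(t))\,dt,\qquad E_J^0(\zeta)=\int_J\ell_0(t,\zeta(t))\,dt\le E_J(\zeta),
$$
$$
\bar E(t)=\min_\zeta E_{[t_0,t]}(\zeta),\qquad c(J)=\min_\zeta\,[E_J(\zeta)+pE_J^0(\zeta)] .
$$
Both functionals are convex, continuous and coercive, so the minima exist. The second is strictly convex, and we denote its minimizer by $\zeta_J$. Both minima are nondecreasing in the right endpoint of the interval. They are continuous in it, as one sees by extending $\zeta$ by zero.

While $\bar E(t)=0$ we use $\theta=\theta^0$. Afterwards we proceed as follows.

1. For each $\rho\in\{2^j:j\in\mathbb Z\}$, the times with $\rho/2<\bar E(t)\le\rho$ form an *epoch*. Each epoch starts with the $n\times n$ matrix $Y=0$ and is divided into consecutive *phases*.
2. During a phase, $\theta$ is the least-norm maximizer in
$$
\Phi(Y)=\max_\theta\,[\operatorname{tr}(Q_\theta Y)-\Omega(Q_\theta)],\qquad\Omega(Q)=\operatorname{tr}(Q\log Q-Q).\tag{6}
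$$
3. A phase $J$ ends when $c(J)$ reaches $2\rho$ or the epoch ends. Then $Y$ is increased by
$$
X_J=\frac p{2\rho}\int_J(\hat\xi-\zeta_J)(\hat\xi-\zeta_J)^\top dt .
$$

This rule is causal and uses only the signals $m_k$. Epochs may accumulate where $\bar E$ first becomes positive. This causes no ambiguity, since each epoch is initialized separately.

**Lemma 2.** *There is a constant $c$, depending only on the $H_k$, such that for all locally square integrable signals $m_1,\dots,m_K$ and $\xi$,*
$$
|\hat\xi(t)-\xi(t)|\le c\max_k|m_k(t)-\xi(t)|,\tag{7}
$$
$$
\max_k\|H_k(\hat\xi-\xi)\|_2\le12\sqrt p\,\max_k\|H_k(m_k-\xi)\|_2 .\tag{8}
$$

The lemma is proved in Section 5.1.

**Theorem 1.** *Every plant (1) that admits an $\mathcal L_2$ observer satisfies*
$$
\Gamma\le17\,(n+n\log n)^{1/4}.
$$

*Proof.* By (7), the estimate (5) inherits (2) from the $m_k$. By (8), it has level $12\sqrt p\le17(n+n\log n)^{1/4}$ for every $H_k$. Now apply Lemma 1. ∎

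**Remark 1.** Keeping $\theta=\theta^0$ at all times gives $\|\hat\xi-\xi\|_2\le\max_k\|H_k(m_k-\xi)\|_2$. Together with (4), this yields the factor $\sqrt n$. The improvement comes from switching the weights.

**Remark 2.** The factor in (8) does not depend on $K$. Thus any finite number of two-gain observers, each designed for its own output, can be merged at this cost.

## 4 Linear error dynamics

Consider the time-invariant plant
$$
\dot\xi=A\xi+Bv,\qquad y=C\xi+Dv,\qquad (A,C)\text{ detectable}.\tag{9}
$$
Choose $L$ with $A+LC$ Hurwitz, and let $\dot{\bar\xi}=A\bar\xi+L\nu$, where $\nu=C\bar\xi-y$ and $\bar\xi(t_0)=\hat\xi_0$. The transfer functions from $v$ to $\bar e=\bar\xi-\xi$ and to $\nu$ are
$$
G=-(sI-A-LC)^{-1}(B+LD),\qquad G_\nu=CG-D .
$$
Let $\mathcal R$ denote the stable, strictly proper, real rational matrices. A *linear observer* is one of the form $\hat\xi=\bar\xi-R\nu$ with $R\in\mathcal R$ started at rest. It satisfies (2), and its least level for $H$ is $\|H(G-RG_\nu)\|_\infty$. Let $\Gamma_{\rm lin}\ge\Gamma$ be the loss factor when the single observer in Definition 2 must be linear.

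We need two lemmas. The first is classical for regular filtering problems [2]. We give a proof that needs no rank assumptions.

**Lemma 3.** *For the plant (9), $\gamma^*(H)=\inf_{W\in\mathcal R}\|HG-WG_\nu\|_\infty$. The infimum is unchanged if proper stable $W$ are allowed.*

*Proof.* Call the infimum $\gamma_0$. For the last statement, multiply $W$ by $1/(1+\delta s)$ and let $\delta\to0$, using that $G$ is strictly proper. The choice $R=H^\dagger W$ shows that $\gamma^*(H)\le\gamma_0$.

Put $F_W=HG-WG_\nu$. Then $\|F_W\|_\infty^2=\max_\mu\int\operatorname{tr}(F_W\,d\mu\,F_W^*)$, where $\mu$ ranges over the positive semidefinite matrix measures of total trace one on the compactified imaginary axis. This set is convex and weak\* compact. The integral is convex in $W$, and affine and continuous in $\mu$. By the minimax theorem [16], one $\mu$ makes it at least $\gamma_0^2$ for all $W\in\mathcal R$.

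Discard the mass at infinity, where $F_W=0$, and symmetrize $\mu$ under conjugation. We obtain the spectral measure of a real stationary Gaussian process $v$ with $\mathbb E|v(t)|^2\le1$. Let $\bar e$ and $\nu$ be the stationary responses. The impulse responses of $\mathcal R$ are dense in $\mathcal L_1(0,\infty)$, and $\nu$ is mean-square continuous. So the variables $(W\nu)(t)$ are dense among linear estimates based on the past of $\nu$. Since the processes are Gaussian, every estimate of $H\bar e(t)$ from that past has mean-square error at least $\gamma_0^2$.

Now start the plant at $\xi(0)=-\bar e(0)$ with $\hat\xi_0=0$, and switch $v$ off at time $T$. Both $\bar\xi$ and $y$ are causal functions of $\nu$. Hence any observer of level $\gamma$ satisfies
$$
\gamma_0\sqrt T\le(\mathbb E\|He\|_2^2)^{1/2}\le\gamma\sqrt T+\beta(\mathbb E|e_0|^2)^{1/2}.
$$
Letting $T\to\infty$ gives $\gamma\ge\gamma_0$. ∎

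A square stable rational matrix is *inner* if it is unitary on the imaginary axis. Set
$$
d_n=\min_{\eta>0}\frac{\exp(\pi^2\eta)}\pi\Big(\log n+2\sqrt{\pi/\eta}+20\Big),\qquad\Lambda_n=\sqrt{1+d_n^2}.
$$
Taking $\eta=(\log n)^{-2/3}$ shows that $\Lambda_n=\pi^{-1}\log n+O((\log n)^{1/3})$.

**Lemma 4.** *Let $\Theta$ be a real $r\times r$ inner matrix of McMillan degree at most $n$. To every $F\in\mathcal R$ with $r$ columns one can assign a matrix function $R_F$ that is analytic in the right half-plane, continuous on its closure and zero at infinity. The assignment is linear, and*
$$
R_{HF}=HR_F,\qquad R_{W\Theta}=W,\qquad\|F-R_F\Theta\|_\infty\le d_n\|F\|_\infty
$$
*for all constant $H$ and all $W\in\mathcal R$ of compatible sizes.*

The lemma is proved in Section 5.2.

**Theorem 2.** *Every plant (9) satisfies $\Gamma\le\Gamma_{\rm lin}\le\Lambda_n$, whatever its numbers of inputs and outputs.*

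*Proof.* Let $\gamma^*(H_k)<1$ for $k=1,\dots,K$. Put $\tilde G=[G\;\;0]$ and $\tilde G_\nu=[G_\nu\;\;\delta I]$. By Lemma 3, there are $W_k\in\mathcal R$ and $\delta>0$ such that
$$
F_k=H_k\tilde G-W_k\tilde G_\nu\quad\text{satisfies}\quad\|F_k\|_\infty<1 .
$$
The matrix $\tilde G_\nu$ has degree at most $n$ and full row rank on the imaginary axis and at infinity. Co-inner–outer factorization and inner completion [17, Ch. 13] give $\tilde G_\nu=G_o\Theta_1$. Here $G_o$ and $G_o^{-1}$ are stable and proper, and $\Theta_1$ is the top block of an inner matrix $\Theta=\left[\begin{smallmatrix}\Theta_1\\ \Theta_2\end{smallmatrix}\right]$ of degree at most $n$.

Since $W_k\tilde G_\nu=[W_kG_o\;\;0]\Theta$, Lemma 4 gives
$$
H_k(\tilde G-R_{\tilde G}\Theta)=F_k-R_{F_k}\Theta .
$$
Write $R_{\tilde G}=[R_1\;\;R_2]$ and $V=\tilde G-R_1\Theta_1$. On the imaginary axis,
$$
H_kV\Theta_1^*=(F_k-R_{F_k}\Theta)\Theta_1^*,\qquad H_kV\Theta_2^*=F_k\Theta_2^* .
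$$
Therefore $\|H_kV\|_\infty<\Lambda_n$. With $R=R_1G_o^{-1}$, the first block of $V$ is $G-RG_\nu$. So $\|H_k(G-RG_\nu)\|_\infty<\Lambda_n$ for all $k$.

The function $R$ is a uniform limit of polynomials in $1/(1+s)$ without constant term, and the strict inequalities persist for a close approximation. Because $G$, $G_\nu$ and $H_k$ are real, convexity lets us replace the coefficients by their real parts. This gives $R\in\mathcal R$, and Lemma 1 completes the proof. ∎

### 4.1 Connection to the LMI design

Return to (1) with $D_f=0$ and $D_{qf}=0$. The error of a two-gain observer obeys
$$
\dot e=(A+L_1C)e+B_f\tilde f-(B+L_1D)v,\qquad\tilde q=(C_q+L_2C)e-(D_q+L_2D)v,\tag{10}
$$
where $\tilde q$ and $\tilde f$ are the increments of $q$ and $f$. With the multiplier for Lipschitz constant $\bar\kappa$, the LMI of [1, Theorem 1] certifies a level $\gamma>0$ when, for all $(e,\tilde f,v)$,
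$$
2e^\top P\dot e+2\alpha e^\top Pe+\gamma^{-2}|He|^2+\mu(\bar\kappa^2|\tilde q|^2-|\tilde f|^2)\le|v|^2,\tag{11}
$$
with $P\succ0$ and $\alpha,\mu>0$.

**Corollary 1.** *Let $D_f=0$ and $D_{qf}=0$, and let $f$ have Lipschitz constant $\kappa\in(0,\bar\kappa)$ in $q$. Suppose (11) certifies levels $\gamma_k$ for $H_1,\dots,H_K$, with $P,\alpha,\mu,L_1,L_2$ depending on $k$. Then one of these two-gain observers, corrected by a linear filter of $\hat y-y$, has level $\Lambda_n\gamma_k/\sqrt{1-\kappa^2/\bar\kappa^2}$ for every $H_k$.*

*Proof.* Run the observer with the largest $\mu$, and put $u=(v,\sqrt\mu\tilde f)$. Integrating (11) and using $|\tilde f|\le\kappa|\tilde q|$ gives
$$
\|u\|_2^2\le\frac{\|v\|_2^2+e_0^\top Pe_0}{1-\kappa^2/\bar\kappa^2}.
$$
Regard (10) as a linear plant with state $e$, input $u$ and measurement $\hat y-y=Ce-Dv$. A Luenberger observer for it with gain $L_1^{(k)}-L_1$ has the $k$th error dynamics, driven by the same $\tilde f$ and $v$. Drop the $\tilde q$ term in the $k$th inequality (11), and use $\mu_k\le\mu$ and $\alpha_k>0$. This shows that the linear plant has $\gamma^*(H_k)<\gamma_k$.

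Theorem 2 now provides one linear estimate $\hat e$ of $e$ with level $\Lambda_n\gamma_k$ from $u$ for all $k$. Subtract $\hat e$ from the two-gain estimate. ∎

## 5 Proofs of Lemmas 2 and 4

### 5.1 Proof of Lemma 2

The function minimized in (5) is a nonnegative quadratic. Hence, for every $\zeta$,
$$
(\hat\xi-\zeta)^\top(Q_\theta+pI)(\hat\xi-\zeta)\le\ell_\theta(t,\zeta)+p\,\ell_0(t,\zeta).\tag{12}
$$
Taking $\zeta=\xi(t)$ proves (7). To prove (8), fix a finite horizon and cut the last phase there. We first consider one epoch, with parameter $\rho$.

*The epoch has at most $p+1$ phases.* For $t$ in the epoch, choose $\zeta$ with $E_{[t_0,t]}(\zeta)\le\rho$. A phase $J\subset[t_0,t]$ with $c(J)=2\rho$ satisfies $2\rho\le\rho+pE_J^0(\zeta)$, so $E_J^0(\zeta)\ge\rho/p$. These quantities sum to at most $\rho$. Thus at most $p$ phases reach the threshold.

*Each phase makes a small update.* Integrating (12) with $\zeta=\zeta_J$ and using $c(J)\le2\rho$ gives
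$$
\operatorname{tr}(Q_\theta X_J)+p\operatorname{tr}X_J\le p.\tag{13}
$$
In particular $0\preceq X_J\preceq I$, and so $\exp X_J\preceq I+2X_J$.

*Each phase increases $\Phi$ by at most $2p$.* Let $\bar Q=Q_\theta$ attain (6). Then $\bar Q\succ0$, since otherwise a move towards $I$ would increase the objective at an infinite rate. First-order optimality gives $\operatorname{tr}[(Q-\bar Q)(Y-\log\bar Q)]\le0$ for all $Q$ in the convex hull of the $Q_k$. Equivalently,
$$
\operatorname{tr}(QY)\le\Phi(Y)-\operatorname{tr}\bar Q+\operatorname{tr}(Q\log\bar Q).
$$
We use the identity $\max_{Q\succeq0}[\operatorname{tr}(QS)-\Omega(Q)]=\operatorname{tr}\exp S$ and the Golden–Thompson inequality $\operatorname{tr}\exp(S+X)\le\operatorname{tr}(\exp S\exp X)$, both valid for symmetric matrices. With (13), they give
$$
\Phi(Y+X_J)-\Phi(Y)\le\operatorname{tr}\exp(\log\bar Q+X_J)-\operatorname{tr}\bar Q\le2\operatorname{tr}(\bar QX_J)\le2p .
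$$

*Summation.* We have $\Phi(0)\le n$, and (4) gives $\Omega(Q_k)\le n\log n$. Summing over the phases of the epoch,
$$
\sum_J\operatorname{tr}(Q_kX_J)\le\Phi\Big(\sum_JX_J\Big)+\Omega(Q_k)\le n+2p(p+1)+n\log n\le5p^2 .
$$
Split $\hat\xi-m_k=(\hat\xi-\zeta_J)+(\zeta_J-m_k)$ on each phase. Then
$$
\int_{\rm epoch}\ell_k(t,\hat\xi)\,dt\le2\cdot\frac{2\rho}p\cdot5p^2+2\cdot2\rho\,(p+1)\le28p\rho .
$$

Let $E=\max_k\|H_k(m_k-\xi)\|_2^2$, which we may assume finite. Since $\bar E\le E$, every nonempty epoch has $\rho<2E$, and these values of $\rho$ sum to at most $4E$. While $\bar E=0$, some signal has zero loss for every $k$, and (12) shows that $\hat\xi$ equals it almost everywhere.

Letting the horizon grow, we obtain $\|H_k(\hat\xi-m_k)\|_2^2\le112pE$. Since $\sqrt{112p}+1\le12\sqrt p$, the triangle inequality gives (8). ∎

### 5.2 Proof of Lemma 4

By the Blaschke–Potapov factorization [18],
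$$
\Theta(s)=U\prod_{j=1}^n\Big(I-\frac{2\operatorname{Re}\lambda_j}{s+\lambda_j}P_j\Big),
$$
where $U$ is unitary, $\operatorname{Re}\lambda_j>0$, and the $P_j$ are orthogonal projections of rank at most one. Put $Z(s)=\sum_j(s+\lambda_j)^{-1}$. Its real part is positive on the closed right half-plane.

We need two facts about $Z$. Telescoping the product and applying the Cauchy–Schwarz inequality gives
$$
\frac{\|\Theta(i\omega)-\Theta(i\tau)\|}{|\omega-\tau|}\le\sum_j\frac{2\operatorname{Re}\lambda_j}{|i\omega+\lambda_j||i\tau+\lambda_j|}\le2\sqrt{|Z(i\omega)||Z(i\tau)|}.\tag{14}
$$
Next, for $h>0$ the function $Z/(Z+h)$ is stable and behaves like $n/(hs)$ at infinity. So its real part has integral $\pi n/h$ over the imaginary axis. That real part is nonnegative, and it is at least $1/2$ where $|Z|\ge h$. This gives the classical weak-type bound
$$
\operatorname{meas}\{\tau:|Z(i\tau)|\ge h\}\le2\pi n/h.\tag{15}
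$$

*Construction.* Let $\eta$ attain the minimum defining $d_n$. For $\operatorname{Re}s>0$, define
$$
\Psi(s,\zeta)=\exp\big(-\eta[\log Z(s)-\log Z(\zeta)]^2\big),\qquad R_F(s)=\frac1{2\pi}\int_{\mathbb R}\frac{\Psi(s,i\tau)F(i\tau)\Theta(i\tau)^{-1}}{s-i\tau}\,d\tau .
$$
The scalar function $\Psi$ is bounded and analytic in both variables, and $\Psi(s,s)=1$. Linearity and $R_{HF}=HR_F$ are immediate. Cauchy's formula gives $R_{W\Theta}=W$.

Choose $\delta>0$ so that $Z$ has no zeros or poles, and $F$ no poles, in $\operatorname{Re}\zeta\ge-\delta$. There $\log Z$ has bounded imaginary part, so $\Psi$ remains bounded. Also, $\Theta^{-1}$ is bounded and analytic in the left half-plane. We may therefore move the contour to $\operatorname{Re}\zeta=-\delta$. The new integrand is $O\big((1+|\tau|)^{-1}|s+\delta-i\tau|^{-1}\big)$. Hence $R_F$ is continuous up to the axis and vanishes at infinity.

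*Norm bound.* Represent $F(s)$ by Cauchy's formula with the same factor $\Psi$, and let $s\to i\omega$. With $x=\omega-\tau$, dominated convergence gives
$$
(F-R_F\Theta)(i\omega)=\frac1{2\pi}\int\Psi(i\omega,i\tau)F(i\tau)k(\tau)\,d\tau,\qquad k(\tau)=\frac{I-\Theta(i\tau)^*\Theta(i\omega)}{ix}.
$$
Put $a=|Z(i\omega)|$, $b=|Z(i\tau)|$ and $\rho=1/a$. The integral is unchanged when $k$ is replaced by $\tilde k=k-I/(ix-\rho)$. Indeed, the added integrand is analytic in the right half-plane as a function of $i\tau$, and it decays quadratically. By (14) and unitarity,
$$
\|\tilde k\|\le\begin{cases}2\min(\sqrt{ab},\,1/|x|)+1/\rho,&|x|\le\rho,\\ 1/|x|+\rho/x^2,&|x|>\rho.\end{cases}
$$
Moreover $|\Psi|\le\exp(\pi^2\eta)\chi$, where $\chi=\exp(-\eta\log^2(b/a))\le1$.

We estimate $\int\chi\|\tilde k\|\,d\tau$. The terms $1/\rho$ and $\rho/x^2$ contribute at most $4$ in total. The remaining terms are treated in three regions.

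- **$|x|=\rho\exp(-u)$ with $u\ge0$.** The integrand with respect to $u$ is $2\chi\min(\sqrt{b/a}\exp(-u),1)$. This is at most $2\exp(-u/2)$ if $b\le a\exp u$, and at most $2\exp(-\eta u^2)$ otherwise. The two signs of $x$ contribute at most $8+2\sqrt{\pi/\eta}$.
- **$\rho<|x|<n\rho$.** The contribution is at most $2\log n$.
- **$|x|=n\rho\exp u$ with $u\ge0$.** Where $b\le a\exp(-u/2)$ we have $\chi\le\exp(-\eta u^2/4)$, which contributes at most $2\sqrt{\pi/\eta}$. By (15), the other points with $j\le u<j+1$ have measure at most $2\pi n\rho\exp((j+1)/2)$. Together they contribute at most $2\pi\sum_{j\ge0}\exp((1-j)/2)<27$.

The total is less than $2\log n+4\sqrt{\pi/\eta}+40$. Multiplying by $\exp(\pi^2\eta)\|F\|_\infty/(2\pi)$ proves the lemma. ∎

## 6 Examples

Three families of plants show how close Theorems 1 and 2 are to optimal.

**Theorem 3.** *For every $n\ge2$ there are plants with at most $n$ states as follows.*

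*(a) A plant (1), with $f$ globally Lipschitz in $q$ and piecewise constant in $t$, for which $\Gamma\ge c_0n^{1/4}$. Here $c_0>0$ is an absolute constant.*

*(b) A stable plant (9) for which $\Gamma_{\rm lin}\ge(\log\lfloor n/2\rfloor-1)/\pi$.*

*(c) A stable plant (9) for which $\Gamma\ge(1/(2\pi)-o(1))\log n$ as $n\to\infty$.*

Each proof uses a bounded family of matrices $H$, so the term $\varepsilon\|H\|$ in (3) vanishes uniformly as $\varepsilon\to0$.

### 6.1 A nonlinear plant

The plant reveals a word $\sigma\in\{\pm1\}^N$ one letter at a time. Its state always depends on the next letter, which has not yet been revealed.

Attach to every word of length less than $N$ a vector in $\mathbb R^N$ with independent, uniformly random entries $\pm N^{-1/2}$. Let $u_j^\sigma$ be the unit vector attached to $(\sigma_1,\dots,\sigma_{j-1})$.

Suppose $\sigma$ and $\tau$ first differ at position $d$. The variables $Z_j=\sqrt N\langle u_j^\sigma,u_j^\tau\rangle$ for $j>d$ are independent normalized sums of signs, so $\mathbb E\exp(Z_j^2/4)\le\sqrt2$. Hence $\sum_{j>d}Z_j^2>7N$ has probability at most $2^{N/2}\exp(-7N/4)<4^{-N}$. We can therefore fix the vectors so that
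$$
\sum_j(\sigma_j-\tau_j)^2\langle u_j^\sigma,u_j^\tau\rangle^2\le32\qquad\text{for all }\sigma,\tau.\tag{16}
$$

By a volume comparison, the unit ball of $\mathbb R^N$ contains $2^N$ points $c_\sigma$ at mutual distances at least $1/2$. Put $a_\sigma(w)=\max(0,1-8|w-c_\sigma|)$. The supports of these functions are at least $1/4$ apart. Divide $[1,2)$ into consecutive intervals $I_j=[t_j,t_j+1/N)$, and consider
$$
\dot w=-w+v,\qquad\dot x_j=-Nx_j+N\,1_{I_j}(t)\sum_\tau a_\tau(w)\tau_ju_j^\tau,\qquad y_j=1_{I_j}(t)\sum_\tau a_\tau(w)u_j^\tau
$$
for $j=1,\dots,N$. This is a globally Lipschitz plant (1) with $q=w$ and $N^2+N$ states. Define $H_\sigma\xi=(\langle u_j^\sigma,x_j\rangle)_{j=1}^N$.

*Each output has a good two-gain observer.* For given $\sigma$, copy the plant and add $N\sigma_j(y_j-\hat y_j)$ to the equation for $\hat x_j$. The error system is a cascade of stable linear systems with Lipschitz coupling, so (2) holds. Apart from its initial condition, $(H_\sigma e)_j$ is the response of $N/(s+N)$ to
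$$
r_j=1_{I_j}\sum_\tau\big(a_\tau(\hat w)-a_\tau(w)\big)(\tau_j-\sigma_j)\langle u_j^\sigma,u_j^\tau\rangle .
$$
With $b=|e_0|+\|v\|_2$, we have $|\hat w-w|\le b$, and so $|a_\tau(\hat w)-a_\tau(w)|\le\min(1,8b)$.

To pass from one support to another, $w$ must travel a distance $1/4$ within the ball $|w|\le11/8$. Its speed there is at most $11/8+|v|$. So during $[1,2]$ it meets at most $7+4b$ supports, and $\hat w$ meets at most $7$. At each time at most two terms of $r_j$ are nonzero. By (16),
$$
\sum_j\|r_j\|_2^2\le2\min(1,8b)^2(14+4b)\frac{32}N\le\frac{(244\,b)^2}N .
$$
Thus $\gamma^*(H_\sigma)\le244/\sqrt N$.

*No observer is good for all outputs.* Start at $t_0=0$ with zero state and $\hat\xi_0=0$. Choose $v$, supported in $[0,2]$, so that $w(t)=\min(t,1)c_\sigma$ there. Then $\|v\|_2^2\le10/3$.

For $t\in I_j$, the measurements up to $t$ and the vector $u_j^\sigma$ depend only on $\sigma_1,\dots,\sigma_{j-1}$. On the other hand,
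$$
\langle u_j^\sigma,x_j(t)\rangle=\sigma_j\big(1-\exp(-N(t-t_j))\big).
$$
Averaging over $\sigma$, any observer therefore satisfies
$$
\mathbb E_\sigma\|H_\sigma e\|_2^2\ge\int_0^1(1-\exp(-t))^2dt>\tfrac16 .
$$
Its level exceeds $1/5$ for some $H_\sigma$, so $\Gamma\ge\sqrt N/1220$. Taking the largest $N$ with $N^2+N\le n$ proves (a). ∎

### 6.2 An all-pass plant

Let $m=\lfloor n/2\rfloor$ and $\zeta=(1-s)/(1+s)$. Take a minimal realization of $y=\zeta^mv$ with $v\in\mathbb R^2$, and let $L=0$. Then $G_\nu=-\zeta^mI$. The rows of $HG$ range over $(1+\zeta)$ times all real polynomial rows of degree less than $m$. Since $1+\zeta$ is invertible modulo $\zeta^m$, there are real matrices $H_k$ with $H_kG\equiv\zeta^kI\pmod{\zeta^m}$ for $0\le k<m$.

Consider the polynomial
$$
F(\zeta)=\sum_kc_k\zeta^k=\frac1\pi\sum_{j=1}^m\Big(1-\frac j{m+1}\Big)\frac{\zeta^{m-j}-\zeta^{m+j}}j .
$$
The Fejér means of $\sum_j\sin(j\varphi)/j$ are bounded by $\pi/2$, so $|F|\le1$ on the unit circle. Also $\sum_{k<m}c_k\ge(\log m-1)/\pi$.

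Let $O_\varphi$ be the plane rotation through $\varphi$, and put $H^\varphi=\sum_{k<m}c_kO_\varphi^kH_k$. Then $H^\varphi G\equiv F(\zeta O_\varphi)\pmod{\zeta^m}$, and Lemma 3 gives $\gamma^*(H^\varphi)\le1$.

For any linear observer, $H_k(G-RG_\nu)=\zeta^kI+\zeta^mY_k(\zeta)$ with $Y_k$ analytic on the closed unit disc. Choose a complex unit vector $u$ with $u^*O_\varphi=\exp(-i\varphi)u^*$ for all $\varphi$. At $\zeta=\exp(i\varphi)$,
$$
u^*H^\varphi(G-RG_\nu)u=\sum_{k<m}c_k\big(1+\zeta^{m-k}u^*Y_k(\zeta)u\big).
$$
The mean of this expression over $\varphi$ is $\sum_{k<m}c_k$. The level for some $H^\varphi$ is at least this large, which proves (b). ∎

### 6.3 A bank of approximate delays

Fix an integer $r\ge1$. The diagonal Padé approximant $P_r$ of $\exp(-s)$ is inner of degree $r$, and $|P_r(i\omega)-\exp(-i\omega)|\le c_r|\omega|^{2r+1}$. Put $k=\lceil N^{1/r}\rceil$ and $T(s)=P_r(s/k)^k$. For $0\le l\le N$,
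$$
|T(i\omega)^l-\exp(-il\omega)|\le c_r|\omega|^{2r+1}/N.\tag{17}
$$
Consider the plant with unknown inputs $v_j,\eta_j$, $1\le j\le N$, given by
$$
u_j=(1+s/N)^{-1}v_j,\qquad x_{lj}=T^lu_j\quad(0\le l\le j),\qquad y_j=x_{jj}+N^{-1/2}\eta_j .
$$
Its cascade realization has $n_N=N+rkN(N+1)/2$ states, and each $x_{lj}$ is a linear function of the state. For $\sigma\in\{\pm1\}^N$, define
$$
(H_\sigma\xi)_l=\sum_{j>l}\frac{\sigma_jx_{lj}}{j-l},\qquad0\le l<N .
$$

Estimating this component by $-\sum_{j<l}\sigma_jT^{l-j}y_j/(j-l)$ leaves the error
$$
T^l\sum_{j\ne l}\frac{\sigma_ju_j}{j-l}+N^{-1/2}\sum_{j<l}\frac{\sigma_jT^{l-j}\eta_j}{j-l}.
$$
By Hilbert's inequality, the matrix with off-diagonal entries $1/(j-l)$ and zero diagonal has norm at most $\pi$. Writing $h_j=1+\dots+1/j$, Lemma 3 gives $\gamma^*(H_\sigma)\le\pi+h_N/\sqrt N$.

Now fix a smooth $\phi$ supported in $[0,1]$ with $\|\phi\|_2=1$, and let $\psi_l=T^l(1+s/N)^{-1}\phi$. By (17), $\|\psi_l-\phi(\cdot-l)\|_2\le c/N$ with $c$ independent of $N$. From zero state and $\hat\xi_0=0$, apply
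$$
v_j=\sigma_j\phi,\qquad\eta_j=-\sqrt N\sigma_j\psi_j1_{[0,j]} .
$$
The total input energy is at most $N+c^2$, and $y_j$ vanishes up to time $j$.

On $(l,l+1)$, any estimate therefore depends only on $\sigma_1,\dots,\sigma_l$. Consequently $(H_\sigma\hat\xi)_l$ has mean zero over the remaining signs, whereas $(H_\sigma\xi)_l=h_{N-l}\psi_l$. For $N>c$ it follows that
$$
\mathbb E_\sigma\|H_\sigma e\|_2^2\ge(1-c/N)^2\sum_{j=1}^Nh_j^2=(1+o(1))N\log^2N .
$$
Hence $\Gamma\ge(1/\pi-o(1))\log N$. Since $\log n_N=(2+1/r+o(1))\log N$ and $r$ is arbitrary, (c) follows. ∎

## 7 Conclusions

Whenever a plant admits an $\mathcal L_2$ observer, one observer can serve all constant linear performance outputs, up to an arbitrarily small additive term, at a cost bounded in terms of the state dimension alone. For nonlinear time-varying plants the worst-case factor lies between constant multiples of $n^{1/4}$ and $(n\log n)^{1/4}$. For detectable linear time-invariant plants it is of order $\log n$. Its leading constant is exactly $1/\pi$ for linear time-invariant observers, and lies between $1/(2\pi)$ and $1/\pi$ for arbitrary ones.

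We have not closed these two gaps, and the nonlinear lower bound uses a time-varying nonlinearity. Our results also give no bound on the size of the observer bank or on the order of the linear filter.
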